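\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\renewcommand{\P}{\mathrm P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bX}{\mathbf X}
\newcommand{\bC}{\mathbf C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{trace}}

\title{Efficiency of information criteria for sparse intensity models
under unknown Poisson clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of covariates and of the lasso penalty in a possibly
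misspecified log-linear intensity model for a Poisson or shot noise Cox process,
under infill, increasing domain and mixed asymptotics. Covariates, normalized log
intensities and the strength of clustering are assumed bounded. The covariates are
polynomially many and satisfy a sparse eigenvalue condition, and the candidate fits
have somewhat fewer than $\sqrt\tau$ non-zero coefficients, where $\tau$ is the
order of the expected number of points. Suppose that the smallest Kullback--Leibler
loss among the candidates dominates $\log^2\tau$. We prove that the composite
information criterion then attains this loss up to a factor tending to one, if the
pair correlation function is known or accurately estimated. When only a logarithmic
bound on the range of the clustering is known, we construct a criterion with the
same property, except when the smallest loss equals the volume of the window up to
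logarithmic factors. Such an exception is unavoidable: when the two are of the same
order, there are designs for which no estimator is efficient for both Poisson and
cluster processes.
\end{abstract}

\section{Introduction}

When many covariates are available for a point pattern, the intensity function is
commonly fitted by maximizing a Poisson likelihood with a lasso penalty, whether or
not the pattern is clustered \citep{rw13,ccl18,ccl23}. The fit depends strongly on
the penalty level, which is usually chosen by an information criterion. If the aim
is to estimate the intensity, the natural requirement is \emph{efficiency} in the
sense of \citet{shibata81} and \citet{li87}: the loss of the selected fit, divided
by the smallest loss among the candidates, should tend to one.

\citet{ccw20} adapted the composite information criterion (CIC) of \citet{vv05} to
point processes, in a framework where the intensity, the window or both may grow.
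They showed that it is asymptotically unbiased for an unpenalized model of fixed
dimension. Two of the problems they left open are treated here. The first is to
justify a choice of the lasso penalty. The second is to estimate the effective
degrees of freedom, which involve the true intensity and the true pair correlation
function. Composite criteria are now used to tune the lasso \citep[e.g.][]{tl26},
and their dependence on these unknown functions is still regarded as an obstacle
\citep{ss25}.

More is known for independent data. With Gaussian noise, the number of non-zero
lasso coefficients is unbiased for the degrees of freedom \citep{zht07} by the
identity of \citet{stein81}, but unbiasedness does not control the minimizer of a
criterion \citep{tr19}. \citet{bz21} obtain oracle inequalities for finitely many
candidates, and \citet{mm21} control Stein's estimate uniformly in the penalty for
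Gaussian designs. The closest results are those of \citet{zlt10} and
\citet{fhs13}, who prove efficiency of Akaike's criterion (AIC) for penalized
generalized linear models. They assume independent responses, fewer covariates than
observations, and conditions under which shrinkage is negligible in the loss. A
point pattern is discrete and dependent, so Stein's identity is not available, and
in our setting shrinkage may account for much of the loss.

We prove three results for Poisson and shot noise Cox processes, under boundedness
and sparse eigenvalue conditions and for fits of limited support size. First, CIC
with the true degrees of freedom estimates the realized loss simultaneously along
entire lasso paths. Second, we give a criterion that needs no model for the pair
correlation function, only a bound on its range. Provided the best loss exceeds a
logarithmic threshold, this criterion is efficient when the best loss is either
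much smaller or much larger than the volume of the window. Third, we show that no
method can be efficient in general when these two quantities are of the same order.
This critical regime is absent from our results under pure infill and pure
increasing domain asymptotics. It appears only in the mixed framework of
\citet{ccw20}.

Section~\ref{sec:selection} describes the selection problem.
Section~\ref{sec:bias} gives the conditions and the uniform bias expansion, which
Section~\ref{sec:cic} applies to AIC and CIC. Section~\ref{sec:unknown} treats an
unknown pair correlation function, and Section~\ref{sec:discussion} discusses
limitations. The proofs are in Appendices~\ref{app:bias}--\ref{app:lower}.

\section{Selection of a penalized intensity model}\label{sec:selection}

Let $W\subset\R^d$ be a bounded window of volume $|W|$. Let $\bC$ be a Poisson
process of parents on a Borel space, with $\sigma$-finite intensity measure $\zeta$.
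Given $\bC$, each parent $c$ independently produces a Poisson process on $W$ with
intensity function $\kappa_c$. We observe the superposition $\bX$ of these clusters
and of an independent Poisson process with intensity $\lambda_0$. Its intensity
$\lambda$ and pair correlation function $g$ are given by
\begin{equation}\label{eq:g}
\begin{aligned}
\lambda(u)&=\lambda_0(u)+\int\kappa_c(u)\,\zeta(\mathrm dc),\\
\lambda(u)\lambda(v)\{g(u,v)-1\}&=\int\kappa_c(u)\kappa_c(v)\,\zeta(\mathrm dc).
\end{aligned}
\end{equation}
No stationarity is assumed, and $\zeta=0$ gives the Poisson processes.

Let $\theta\ge1$ be a known scale and put $\tau=\theta|W|$. Write
$\lambda=\theta\exp(\eta^*)$. Given covariates $z=(z_1,\dots,z_p)^\top$, let
$\eta_\beta=\beta^\top z$ and $\rho_\beta=\theta\exp(\eta_\beta)$. The Poisson
log-likelihoods of the model and of the true intensity are
\[
\ell(\beta)=\sum_{u\in\bX}\eta_\beta(u)-\int_W\rho_\beta,\qquad
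\ell^*=\sum_{u\in\bX}\eta^*(u)-\int_W\lambda .
\]
The loss of an intensity $\rho$ is the composite Kullback--Leibler divergence
\[
R(\rho)=\int_W\{\lambda\log(\lambda/\rho)-\lambda+\rho\},\qquad
R(\beta)=R(\rho_\beta).
\]

Fix a list $\cI$ of subsets of $\{1,\dots,p\}$ and deterministic weights
$w_j\ge0$. For $I\in\cI$ and $t\ge0$, consider the maximizers of
\begin{equation}\label{eq:lasso}
\ell(\beta)-t\sum_jw_j|\beta_j|
\end{equation}
among vectors supported on $I$. Taking $t=0$ gives the unpenalized fits of the
listed submodels, and taking $I=\{1,\dots,p\}$ gives the lasso path. An intercept
may be given weight zero. Let $|\beta|_0$ be the number of non-zero entries of
$\beta$. Given an integer $K$ and a constant $B\ge1$, the \emph{candidate set}
$\cB$ consists of all these maximizers that satisfy
\begin{equation}\label{eq:restr}
|\beta|_0\le K,\qquad \sup_W|\eta_\beta|\le B .
\end{equation}
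We put $R_{\min}=\inf_{\beta\in\cB}R(\beta)$. A fit is \emph{selected} by a
criterion if it lies in $\cB$ and its criterion value is within one of the infimum
over $\cB$.

\section{The bias of the penalized Poisson likelihood}\label{sec:bias}

The sensitivity matrix and the variance of the score are
\begin{align*}
S(\beta)&=\int_Wzz^\top\rho_\beta,\\
\Sigma&=\int_Wzz^\top\lambda+
\int_{W^2}z(u)z(v)^\top\lambda(u)\lambda(v)\{g(u,v)-1\}\dd u\dd v .
\end{align*}
A subscript $A$ denotes restriction of a vector or square matrix to the indices in
$A$. If $\beta$ has support $A$, its effective degrees of freedom are
\[
p^*(\beta)=\tr\{S_A(\beta)^{-1}\Sigma_A\}.
\]
Let $L=\lceil10\log(3p\tau|\cI|)\rceil$. We assume $\tau\ge1$, $K\ge L$ and the
following conditions.
\begin{itemize}
\item[{[C1]}] $|z_j|\le1$ for all $j$, and $|\eta^*|\le B$.
\item[{[C2]}] $\int_W\kappa_c\le B$ for all $c$, and
$\theta\int_W\{g(u,v)-1\}\dd v\le B$ for all $u$.
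\item[{[C3]}] There is $\phi\ge1$ such that, for all $v\in\R^p$ with $|v|_0\le6K$,
\[
\phi^{-1}|v|_2^2\le|W|^{-1}\int_W(v^\top z)^2\le\phi|v|_2^2 .
\]
\end{itemize}
Our error bounds are expressed through
\[
\eps=\phi^3L^2(K^2/\tau)^{1/20},\qquad
\cE_s(x)=sx+L(\phi x)^{1/2}+\phi L^2 .
\]
Throughout, $C<\infty$ and $\eps_0>0$ depend only on $B$ and $d$, and $C$ may change
from line to line. Asymptotic statements refer to sequences with $\tau\to\infty$ and
with $B$ and $d$ fixed. The next result is proved in Appendix~\ref{app:bias}.

\begin{theorem}\label{thm:bias}
Assume C1--C3 and $\eps\le\eps_0$. On an event of probability at least $1-1/\tau$,
every $\beta\in\cB$ satisfies
\begin{align}
|\ell^*-\ell(\beta)+p^*(\beta)-R(\beta)|&\le C\,\cE_\eps\{R(\beta)\},
\label{eq:main}\\
|\beta|_0&\le C\phi L\{R(\beta)+1\}.\label{eq:size}
\end{align}
\end{theorem}

Since $\ell^*$ is common to all candidates, \eqref{eq:main} shows that
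$-\ell+p^*$ ranks them by their realized losses, with a vanishing relative error
when $\eps\to0$ and the losses dominate $\phi L^2$. The true intensity need not be
log-linear, sparse or smooth. Condition C3 allows $p$ to exceed $\tau$. If $\phi$ and
$L$ are $\tau^{o(1)}$, then $\eps\to0$ for $K\le\tau^{a}$ with any $a<1/2$. No
relation between $\theta$ and $|W|$ is required.

\begin{example}\label{ex:thomas}
As in \citet{ccw20}, let the parents have constant intensity $\theta$ on $\R^d$, and
let $\kappa_c(u)=\psi(u)\kappa(u-c)$. Here $\kappa$ is a fixed bounded symmetric
density, and $\psi$ is bounded above and away from zero. Then $\lambda=\theta\psi$
and $g(u,v)=1+(\kappa*\kappa)(v-u)/\theta$. Hence C2 and the bound on $\eta^*$ hold
for a suitable $B$. A Gaussian $\kappa$ gives the inhomogeneous Thomas process.
\end{example}

\section{Efficiency of AIC and CIC}\label{sec:cic}

Let $\hat g$ be a symmetric function on $W^2$, which may depend on the data in any
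way. For $\beta$ with support $A$, put
$\Pi_\beta(u,v)=z_A(u)^\top S_A(\beta)^{-1}z_A(v)$ and
\[
p_{\hat g}(\beta)=|A|+\int_{W^2}\Pi_\beta(u,v)\rho_\beta(u)\rho_\beta(v)
\{\hat g(u,v)-1\}\dd u\dd v .
\]
Then $\mathrm{CIC}(\beta)=-2\ell(\beta)+2p_{\hat g}(\beta)$ is the plug-in criterion
of \citet{ccw20}, applied to the active covariates. For $\hat g=1$ it is
$\mathrm{AIC}(\beta)=-2\ell(\beta)+2|\beta|_0$. Let
$\Delta_g=\theta\sup_u\int_W|\hat g(u,v)-g(u,v)|\dd v$.

\begin{corollary}\label{cor:cic}
Under the conditions and on the event of Theorem~\ref{thm:bias}, the following hold.

\noindent(i) If $\phi L\Delta_g\le\eps_0$, any $\hat\beta$ selected by CIC satisfies
\[
R(\hat\beta)\le R_{\min}+C\,\cE_{\eps+\phi L\Delta_g}(R_{\min}).
\]
(ii) If $\theta\{g(u,u)-1\}\le B$ for all $u$, any $\hat\beta$ selected by AIC
satisfies
\[
R(\hat\beta)\le R_{\min}+C\,\cE_\eps(R_{\min})+C|W| .
\]
\end{corollary}

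The proof is in Appendix~\ref{app:cic}. By (i), $R(\hat\beta)/R_{\min}\to1$ in
probability if $\eps$, $\phi L\Delta_g$ and $\phi L^2/R_{\min}$ tend to zero in
probability. This covers AIC for Poisson processes, where $\Delta_g=0$. In
particular, substituting a misspecified fitted intensity into the degrees of freedom
does no harm, because the error it causes is small relative to the loss of that fit.
By (ii), ignoring the clustering altogether costs at most a multiple of $|W|$.

\section{Unknown pair correlation function}\label{sec:unknown}

\subsection{A criterion without a model for the clustering}

We now suppose that only a range $r\ge1$ is known, in the following sense.
\begin{itemize}
\item[{[C4]}] The diameter of $W$ is at most $\tau$, $\theta\{g(u,u)-1\}\le B$ for
all $u$, and
\[
\int_{W^2}\one(|u-v|_2>r)\,\lambda(u)\lambda(v)\{g(u,v)-1\}\dd u\dd v\le1/\tau .
\]
\end{itemize}
For any fixed Gaussian kernel in Example~\ref{ex:thomas}, the last inequality holds
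with $r=\log\tau$ once $\tau$ is large.

Divide $W$ into the blocks $W_i=W\cap r(i+[0,1)^d)$, $i\in\mathbb Z^d$, and write
$i\sim j$ if $|i-j|_\infty\le1$. The residual score of block $i$ is
\[
e_i(\beta)=\sum_{u\in\bX\cap W_i}z(u)-\int_{W_i}z\rho_\beta .
\]
Let $k_0=|W|/(r^d\phi^3L^7)$. For $\beta$ with support $A$, define
\[
\hat p(\beta)=
\begin{cases}
\sum_{i\sim j}e_i(\beta)_A^\top S_A(\beta)^{-1}e_j(\beta)_A,&|A|\le k_0,\\[2pt]
|A|+L|W|,&|A|>k_0,
\end{cases}
\]
where the sum is over ordered pairs. We call
$\mathrm{RCIC}(\beta)=-2\ell(\beta)+2\hat p(\beta)$ the residual CIC. The first line
uses a spatial sandwich estimator of the kind studied by \citet{conley99} and
\citet{cg14}. The second line is deliberately conservative, since a large model can
absorb the random clusters and leave no trace of them in its residuals.

\begin{theorem}\label{thm:free}
Assume C1--C4 and $\eps\le\eps_0$. With probability at least $1-3/\tau$, the
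following hold.

\noindent(i) Every $\beta\in\cB$ with $|\beta|_0\le k_0$ satisfies
$|\hat p(\beta)-p^*(\beta)|\le C\{R(\beta)+1\}/L$.

\noindent(ii) Any $\hat\beta$ selected by RCIC satisfies
\begin{equation}\label{eq:free}
R(\hat\beta)\le R_{\min}+C\,\cE_{\eps+1/L}(R_{\min})+CL|W| .
\end{equation}
The last term can be dropped if $K\le k_0$, or if
$C(R_{\min}+1)\le|W|/(r^d\phi^4L^8)$.
\end{theorem}

The proof is in Appendix~\ref{app:free}. The same criterion serves in all regimes.
For a fixed window, $L|W|$ is of smaller order than $\phi L^2$. If
$\theta r^d\le\sqrt\tau$, as under increasing domain asymptotics with a logarithmic
range, then $K\le k_0$. For mixed asymptotics, comparing exponents in
\eqref{eq:free} gives the following.

\begin{corollary}\label{cor:phase}
Assume C1--C4, that $\phi$, $L$ and $r$ are $\tau^{o(1)}$, and that
$K\le\tau^{a_0}$ for some $a_0<1/2$. Suppose that $|W|=\tau^{a+o(1)}$ and
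$R_{\min}=\tau^{a'+o_\P(1)}$ with $a'>0$. Unless $a=a'<1/2$, the fit selected by
RCIC satisfies $R(\hat\beta)/R_{\min}\to1$ in probability.
\end{corollary}

\subsection{The critical regime}

The remaining case is out of reach for every method. The reason is the ambiguity
between clustering and inhomogeneity noted by \citet{bartlett64}, which we quantify
in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix $B\ge1$. Let the windows be cubes of integer side length, with $|W|\to\infty$ and
$\theta/\log|W|\to\infty$. There are $p=|W|$ covariates, satisfying C3 with $\phi=2$,
with the following property. Let $\cI=\{\{1,\dots,p\}\}$, $w_j=1$ and
$K=\max(p,L)$. For every sequence of intensity estimators $\hat\rho$, there is a
sequence of processes satisfying C1, C2 and C4 with $r=\sqrt d$ for large $\tau$,
under which
\[
\P(|W|/3\le R_{\min}\le2|W|)\to1,\qquad
\liminf\P\{R(\hat\rho)\ge BR_{\min}/34\}\ge1/2 .
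\]
\end{theorem}

The estimator need not be a lasso fit, and it may depend on $B$, $r$ and $\theta$.
Take $B>34$ and $|W|=\tau^{a+o(1)}$ with $0<a<1/2$. Then Theorem~\ref{thm:lower}
shows that none of the exceptional exponents in Corollary~\ref{cor:phase} can be
removed. For the same designs, CIC with the true $g$ is efficient by
Corollary~\ref{cor:cic}, so the failure is caused by not knowing $g$.

\section{Discussion}\label{sec:discussion}

For the processes and fits considered here, the trace penalty of CIC remains the
correct bias correction under the lasso. Whether efficiency can be had without
knowing $g$ depends on how the best loss compares with the volume of the window.
Well below this volume, the window contains enough replication to estimate the
effect of clustering. Well above it, the effect is negligible.

Theorems~\ref{thm:free} and~\ref{thm:lower} locate the critical regime only up to
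powers of $L$, $\phi$ and $r$. We have not optimized these powers or the exponent in
$\eps$, and $k_0$ is chosen for the proof and not as a recommendation for moderate
samples. All comparisons are with the best fit satisfying \eqref{eq:restr}. The
results concern estimation of the intensity, not recovery of a true set of
covariates. They do not cover data-dependent weights, non-convex penalties,
log-Gaussian Cox processes or Gibbs processes.

\appendix

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

We replace Stein's identity by a change of measure that shifts the score
approximately (Lemma~\ref{lem:shift}). It is used first to show that few covariates
are about to enter or leave the fit (Lemma~\ref{lem:few}), in the spirit of the
coupling method of \citet{chatterjee19}. It is then used in a volume computation of
Kac--Rice type (Lemma~\ref{lem:stein}), which imitates the Gaussian change of
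variables formula \citep{ramer74}. The trace arises from the Jacobian.

Put $T=K\phi L$ and $\omega=T/\sqrt\tau$, so that $\omega L\le\eps$. The constant
$\eps_0$ is chosen last. By decreasing it, we may assume that $\tau$ and $L$ exceed
any given constant. Write $\xi(f)=\sum_{u\in\bX}f(u)-\int f\lambda$. Then
\begin{equation}\label{eq:decomp}
\ell^*-\ell(\beta)=R(\beta)-\xi(\eta_\beta-\eta^*).
\end{equation}
The kernel in \eqref{eq:g} is positive semidefinite. Together with C2 and
$2|f(u)f(v)|\le f(u)^2+f(v)^2$, this gives
\begin{equation}\label{eq:var}
\int f^2\lambda\le\EE\,\xi(f)^2\le C\int f^2\lambda .
\end{equation}
There is therefore a constant $\Gamma\ge1$ such that, if $\sup|\eta_\beta|\le B$,
\begin{equation}\label{eq:equiv}
\Gamma^{-1}S(\beta)\preceq\Sigma\preceq\Gamma S(\beta),\qquad
R(\beta)/C\le\theta\int(\eta_\beta-\eta^*)^2\le CR(\beta).
\end{equation}

\subsection{The Poisson process of clusters}

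Regard each point of the process with intensity $\lambda_0$ as a cluster without a
parent, and set $\kappa_c=0$ for it. By the marking theorem \citep{lp17}, the
clusters $x$, labelled by their parents, form a Poisson process $\Phi$ with some
intensity measure $\nu$. We write $\Phi(F)$ and $\nu(F)$ for integrals. Put
\[
x(f)=\sum_{u\in x}f(u),\qquad \tilde x(f)=x(f)-\int f\kappa_c,\qquad
M(x)=x(1)+\int\kappa_c .
\]
Given its parent, a cluster is a Poisson process. Hence
\begin{equation}\label{eq:mom}
\int x(f)\tilde x(f')\dd\nu=\int\tilde x(f)\tilde x(f')\dd\nu=\int ff'\lambda,
\qquad \nu(Me^{2M})\le C\tau,
\end{equation}
and $\int x(f)^2\dd\nu=\EE\,\xi(f)^2$. The inequality in \eqref{eq:mom} holds because
$\EE\{(N+m)e^{2(N+m)}\}\le Cm$ for a Poisson variable $N$ with mean $m\le B$.

For any Poisson process, $\log\EE e^{s(\Phi-\nu)(F)}=\nu(e^{sF}-1-sF)$. If
$\nu(F^2e^{|F|/b_0})\le V_0$, this is at most $s^2V_0/2$ for $|s|\le1/b_0$, and so
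\begin{equation}\label{eq:bern}
\P\{|(\Phi-\nu)(F)|>(2V_0y)^{1/2}+2b_0y\}\le2e^{-y},\qquad y>0.
\end{equation}
Let $Z(x)=x(z)$, and let $e=\tau^{-1/2}(\Phi-\nu)(Z)$ be the normalized noise in the
score. By \eqref{eq:mom} and \eqref{eq:bern}, with probability at least $1-Ce^{-L}$,
\begin{equation}\label{eq:omega0}
M(x)\le L\ \text{ for all }x\in\Phi,\qquad |e|_\infty\le C_0\sqrt L,
\end{equation}
where $C_0$ is a constant.

\subsection{Reduction to a quadratic problem}

Given $\pi\in[0,\infty)^p$, call a pair $(b,q)\in\R^p\times\R^p$ \emph{compatible}
if $|q_j|\le\pi_j$ and $q_jb_j=\pi_j|b_j|$ for all $j$. Two compatible pairs satisfy
\begin{equation}\label{eq:mono}
(b-b')^\top(q-q')\ge0 .
\end{equation}
Suppose that \eqref{eq:omega0} holds, and let $\beta\in\cB$ correspond to $(I,t)$. Put
$b=\sqrt\tau\beta$ and $G(\beta)=\tau^{-1/2}\int z(\lambda-\rho_\beta)$. Since
$|e+G(\beta)|_\infty\le C\sqrt\tau<\tau$, the optimality conditions for
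\eqref{eq:lasso} show that $(b,e+G(\beta))$ is compatible for
$\pi_j=\min(tw_j/\sqrt\tau,\tau)$, $j\in I$, and $\pi_j=\tau$, $j\notin I$. Round
each $\pi_j$ down to a multiple of $1/\tau$. For the rounded vector there is a
compatible pair $(b,q)$ with
\begin{equation}\label{eq:kkt}
|e+G(\beta)-q|_\infty\le1/\tau .
\end{equation}
By monotonicity in $t$, each $I$ produces at most $p\tau^2+1$ rounded vectors. Let
$k=\max(|\beta|_0,L)$. The possible pairs $(\pi,k)$ form a deterministic set of size
at most $|\cI|(p\tau^2+1)K\le e^{0.3L}$. It suffices to treat one such pair with
failure probability $Ce^{-L}$, and we now fix it.

Let $\mathcal D$ be the deterministic set of $\beta$ such that $|\beta|_0\le k$,
$\sup|\eta_\beta|\le B$, and $|G(\beta)-q|_\infty\le(C_0+1)\sqrt L$ for some $q$
compatible with $\sqrt\tau\beta$. On \eqref{eq:omega0} it contains every candidate
associated with $(\pi,k)$, so we may assume it is non-empty. Choose
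$\beta^\circ\in\mathcal D$ with $R(\beta^\circ)\le\inf_{\mathcal D}R+1$, and put
\[
b^\circ=\sqrt\tau\beta^\circ,\quad \mu=G(\beta^\circ),\quad
S=S(\beta^\circ)/\tau,\quad V=\Sigma/\tau,\quad \|v\|^2=v^\top Sv .
\]
By C3, whenever $|v|_0\le6k$,
\begin{equation}\label{eq:sparse}
\|v\|\le C\sqrt\phi\,|v|_2,\qquad |v|_2\le C\sqrt\phi\,\|v\|,\qquad
|v|_1\le C\sqrt{k\phi}\,\|v\| .
\end{equation}
For $\beta\in\mathcal D$ and $f=b-b^\circ$, inequality \eqref{eq:mono} gives
\[
\|f\|^2\le C\int(\eta_\beta-\eta_{\beta^\circ})(\rho_\beta-\rho_{\beta^\circ})
=Cf^\top\{\mu-G(\beta)\}\le C\sqrt L\,|f|_1 .
\]
Thus $\|f\|^2\le Ck\phi L$ and $|f|_1\le Ck\phi\sqrt L\le T/2$. A Taylor expansion
gives
\begin{equation}\label{eq:taylor}
|G(\beta)-\mu+Sf|_\infty\le C\|f\|^2/\sqrt\tau\le C\omega .
\end{equation}

Let $\delta=C_*(\omega L)^{1/2}$ for a sufficiently large constant $C_*$, and let
$\alpha=\delta^{2/5}$. From the definition of $\eps$,
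\begin{equation}\label{eq:alpha}
\alpha\ge\delta\ge1/\tau,\qquad \phi^4L^3\alpha\le C\eps^2 .
\end{equation}
Call a compatible pair $(b,q)$ a \emph{solution for} $y\in\R^p$ if
\[
|b|_0\le k,\qquad |b-b^\circ|_1\le T/2,\qquad
|\mu+y-S(b-b^\circ)-q|_\infty\le\delta .
\]
By \eqref{eq:kkt} and \eqref{eq:taylor}, on \eqref{eq:omega0} every candidate
associated with $(\pi,k)$ yields a solution for $e$.

\subsection{Shifting the score}

Let $U(x)=\tilde x(z\rho_{\beta^\circ}/\lambda)$ and $\chi=\one(M\le L)$. Then
$|Z_j|\le M$ and $|U_j|\le e^{2B}M$. By \eqref{eq:mom},
\[
\nu(ZZ^\top)=\tau V,\qquad \nu(ZU^\top)=\tau S,\qquad \nu(UU^\top)\preceq C\tau S .
\]
Let $\Omega$ be the event on which \eqref{eq:omega0} holds, on which
$|(\Phi-\nu)(F\chi)|\le C\sqrt{\tau L}$ for each of the functions $F=U_j$, $Z_iZ_j$
and $U_iU_j$, and on which
\begin{equation}\label{eq:centre}
|\xi(\eta_{\beta^\circ}-\eta^*)|\le C\{LR(\beta^\circ)\}^{1/2}+CL^2 .
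\end{equation}
Then $\P(\Omega)\ge1-Ce^{-L}$. Indeed, apply \eqref{eq:bern} with $y=2L$ and
$b_0=CL$. For the functions $F\chi$ we may take $V_0=C\tau$. For
$x(\eta_{\beta^\circ}-\eta^*)\chi$ we may take $V_0=CR(\beta^\circ)$, by
\eqref{eq:var} and \eqref{eq:equiv}. Here and below, the effect of the truncation on
$\nu$-integrals is controlled by $\nu\{M^2(1-\chi)\}\le C\tau e^{-L}\le\tau^{-8}$.

For $E\subset\R^p$, write $E^\delta=E+[-\delta,\delta]^p$. All the sets to which we
apply the next lemma are semialgebraic, also jointly in their parameters, and hence
measurable.

\begin{lemma}\label{lem:shift}
There are a constant $\Gamma_1$ and a single random vector $\bar e$ such that, for all
semialgebraic $E$ and all $v$ with $|v|_0\le2k$ and $|v|_1\le T$,
\begin{align}
\EE\{\one_\Omega\one(e\in E)\exp(v^\top e-\Gamma_1\|v\|^2)\}
&\le6\,\P(\bar e+Vv\in E^\delta),\label{eq:shiftV}\\
\P(\Omega,\ e\in E)\exp(-\Gamma_1\sqrt L\,|v|_1-\Gamma_1\|v\|^2)
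&\le2\,\P(\bar e+Sv\in E^\delta).\label{eq:shiftS}
\end{align}
\end{lemma}

\begin{proof}
Let $\omega'=e^{2B}\omega$. Let $\bar\Phi$ be a Poisson process with intensity
$(1+\omega'M)\nu$, and put $\bar e=\tau^{-1/2}\{\bar\Phi(Z)-\EE\bar\Phi(Z)\}$. Take
$h=\tau^{-1/2}\chi v^\top Z$ for \eqref{eq:shiftV}, and $h=\tau^{-1/2}\chi v^\top U$
for \eqref{eq:shiftS}. In both cases $|h|\le\omega'M$ and $|h|\le1/2$.

We can write $\bar\Phi=\Phi_h+\Phi'$, with independent Poisson processes of
intensities $(1+h)\nu$ and $(\omega'M-h)\nu$. Put
$e_h=\tau^{-1/2}(\Phi_h-\nu)(Z)$. Then
\[
\bar e+\tau^{-1/2}\nu(Zh)=e_h+\tau^{-1/2}\{\Phi'(Z)-\EE\Phi'(Z)\}.
\]
Apply \eqref{eq:bern} to $\Phi'$ with $V_0=C\omega\tau$, $b_0=1$ and $y=L$. With
probability at least $1/2$, the last term has sup norm at most $\delta/2$, and this
term is independent of $e_h$. Moreover $\tau^{-1/2}\nu(Zh)$ is within $\delta/2$ in
sup norm of $Vv$, respectively $Sv$. Hence $\P(e_h\in E)$ is at most twice the
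probability on the right of \eqref{eq:shiftV}, respectively \eqref{eq:shiftS}.

The law of $\Phi_h$ has density $\exp[\Phi\{\log(1+h)\}-\nu(h)]$ with respect to
that of $\Phi$, as one checks on Laplace functionals. Since $\log(1+h)\ge h-h^2$,
\[
\P(e_h\in E)\ge\EE[\one_\Omega\one(e\in E)\exp\{(\Phi-\nu)(h)-\Phi(h^2)\}].
\]
On $\Omega$ we have $\Phi(h^2)\le C\|v\|^2+C|v|_1^2(L/\tau)^{1/2}\le C\|v\|^2$, by
\eqref{eq:sparse} and $\omega\le1$. Also on $\Omega$, the quantity $(\Phi-\nu)(h)$ is
at least $v^\top e-1$ in the first case and at least $-C\sqrt L\,|v|_1$ in the
second.
\end{proof}

\subsection{Borderline covariates}

Let $|y|_*=\max_{|J|\le6k}|y_J|_2$. If $0\preceq H\preceq CS$, the Cauchy--Schwarz
inequality and \eqref{eq:sparse} give
\begin{equation}\label{eq:star}
|Hv|_*\le C\sqrt\phi\,\|v\|\qquad\text{for all }v\in\R^p.
\end{equation}

\begin{lemma}\label{lem:stable}
Let $S/2\preceq H\preceq2S$, and let $(b,q)$ and $(b',q')$ be compatible pairs with
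$|b-b'|_0\le6k$. Put $\Delta=H(b-b')+q-q'$. Then
$|b-b'|_2+|q-q'|_*\le C\phi|\Delta|_*$.
\end{lemma}

\begin{proof}
By \eqref{eq:mono}, $\|b-b'\|^2/2\le(b-b')^\top\Delta\le|b-b'|_2|\Delta|_*$. So
$\|b-b'\|\le C\sqrt\phi\,|\Delta|_*$ by \eqref{eq:sparse}. Now use
\eqref{eq:sparse} and \eqref{eq:star}.
\end{proof}

The borderline indices of a compatible pair are
\[
\cN(b,q)=\{j:|b_j|\le\alpha,\ |q_j|\ge\pi_j-\alpha\}.
\]
Let $D=L+\lceil C_2k\phi^{3/2}L\alpha\rceil$, where $C_2\ge1$ is a constant fixed in
the next proof. By \eqref{eq:alpha}, $D\le2k$. Call a solution \emph{regular} if
$|\cN(b,q)|<D$.

\begin{lemma}\label{lem:few}
The probability that $\Omega$ occurs and some solution for $e$ is not regular is at
most $2e^{-L}$.
\end{lemma}

\begin{proof}
For $|J|=D$ and $\sigma\in\{-1,1\}^J$, let $F(J,\sigma)$ be the set of $y$ that have
a solution with $|b_j|\le\alpha$ and $\sigma_jq_j\ge\pi_j-\alpha$ for all $j\in J$.
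If some solution for $e$ is not regular, then $e$ lies in one of these sets.

Put $\alpha_1=C_1\phi\alpha\sqrt L$, with $C_1\ge2$ chosen below, and
$Q=\lfloor(\phi L)^{-1/2}/\alpha_1\rfloor$. By \eqref{eq:alpha}, $1\le Q\le\tau$.
Consider the $Q^D$ vectors $v$ supported on $J$ with
$\sigma_jv_j\in\{\alpha_1,2\alpha_1,\dots,Q\alpha_1\}$. They satisfy
$\sqrt L|v|_1+\|v\|^2\le CD$, and each of them determines $(J,\sigma)$. Apply
\eqref{eq:shiftS} with $-v$, average over $v$, and sum over $(J,\sigma)$. The
probability in question is then at most
\begin{equation}\label{eq:count}
2e^{CD}Q^{-D}\sup_yn(y),\qquad n(y)=\#\{v:y-Sv\in F(J,\sigma)^\delta\},
\end{equation}
where $v$ now ranges over the vectors for all $(J,\sigma)$.

Fix $y$, let $v$ be counted by $n(y)$, and take a corresponding solution $(b,q)$. Set
$\tilde b=b+v$, and obtain $\tilde q$ from $q$ by replacing $q_j$ with
$\sigma_j\pi_j$ for $j\in J$. Since $\alpha_1>\alpha$, the pair $(\tilde b,\tilde q)$
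is compatible. Also $|\tilde b|_0\le3k$ and
\[
|\mu+y-S(\tilde b-b^\circ)-\tilde q|_*\le2\delta\sqrt{6k}+\alpha\sqrt D
\le C\alpha\sqrt D,
\]
because $\delta^2k=\alpha^5k\le\alpha^2D$. Fix one vector $\tilde b^0$ obtained in this
way. By Lemma~\ref{lem:stable}, every counted $v$ satisfies
\[
|(v-\tilde b^0)_J|_2\le|b_J|_2+|\tilde b-\tilde b^0|_2\le C'\phi\alpha\sqrt D,
\]
where $C'\ge1$ does not depend on $C_1$ or $C_2$. Take $C_1=2C'$. Then at most $D/L$
indices $j\in J$ have $|v_j-\tilde b^0_j|\ge\alpha_1/2$. Every other $j\in J$ lies in
the support of $\tilde b^0$, and $v_j$ is determined by $\tilde b^0_j$. Therefore
\[
n(y)\le(2pQ+1)^{D/L}\sum_{i\le D}\binom{3k}{i}\le(Ck/D)^D .
\]
So \eqref{eq:count} is at most $2\{Ck/(QD)\}^D$. Since
$1/Q\le2C_1\phi^{3/2}L\alpha$, this is at most $2e^{-D}$ when $C_2$ is large enough.
\end{proof}

\subsection{An approximate Stein identity}

Put $\Xi=L+k\phi^2L\alpha$, so that $D\le C\Xi$ and $\Xi\le2k$.

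\begin{lemma}\label{lem:stein}
On $\Omega$, outside an event of probability at most $e^{-L}$, every regular solution
$(b,q)$ for $e$ satisfies
\begin{equation}\label{eq:stein}
|f^\top e-\tr(S_A^{-1}V_A)|\le C\{(\|f\|^2+k)\,\Xi\}^{1/2},
\end{equation}
where $f=b-b^\circ$ and $A$ is the support of $b$.
\end{lemma}

\begin{proof}
Fix $s$ with $|s|\le1/(2\Gamma)$. Put $H=S-sV$, so that $S/2\preceq H\preceq2S$, and
put $\gamma=\alpha^{3/2}/\phi$, so that $\delta/\gamma=\phi\alpha\le1$. Let
$\sigma\in\{-1,0,1\}^p$ have support $A$ with $|A|\le k$, and let $a\in\R^A$ be
extended by zeros. Define $E(\sigma,a)$ as the set of $y$ that have a regular
solution $(b,q)$ with $\operatorname{sign}(b)=\sigma$ and
\begin{equation}\label{eq:box}
|S_A(a-b)_A|_\infty\le\gamma .
\end{equation}
By \eqref{eq:sparse}, condition \eqref{eq:box} implies
$\|a-b\|^2\le C\phi k\gamma^2$ and $|a-b|_1\le C\phi k\gamma\le T/2$. Thus
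Lemma~\ref{lem:shift} applies to $v_a=s(a-b^\circ)$ whenever $E(\sigma,a)$ is
non-empty. Define
\[
Y_s=\sum_\sigma\frac{\det H_A}{(2\gamma)^{|A|}}\int_{\R^A}\one\{e\in E(\sigma,a)\}
\exp(v_a^\top e-\Gamma_1\|v_a\|^2)\dd a .
\]
For $A=\emptyset$, the determinant is one and the integral is evaluation at zero.

\emph{Upper bound.} By \eqref{eq:shiftV} and Fubini's theorem,
\begin{equation}\label{eq:volume}
\EE(\one_\Omega Y_s)\le6\sup_y\sum_\sigma\frac{\det H_A}{(2\gamma)^{|A|}}
\operatorname{vol}\{a\in\R^A:y+Vv_a\in E(\sigma,a)^\delta\}.
\end{equation}
Fix $y$. If $a$ belongs to the set in braces, there is a regular pair $(b,q)$ with
sign $\sigma$ that satisfies \eqref{eq:box} and
\begin{equation}\label{eq:shifted}
|\mu+y+sV(a-b^\circ)-S(b-b^\circ)-q|_\infty\le2\delta .
\end{equation}
For $j\in A$ we have $q_j=\sigma_j\pi_j$, and so
\[
|\{\mu+y-H(a-b^\circ)\}_j-\sigma_j\pi_j|\le\gamma+2\delta,\qquad j\in A.
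\]
These inequalities confine $a$ to a set of volume $(2\gamma+4\delta)^{|A|}/\det H_A$.
Each term of the sum in \eqref{eq:volume} is therefore at most
$(1+2\delta/\gamma)^k\le e^{2k\phi\alpha}$.

It remains to count the non-zero terms. By \eqref{eq:shifted} and \eqref{eq:star},
\[
|\mu+y-H(b-b^\circ)-q|_*\le2\delta\sqrt{6k}+|V(a-b)|_*\le C\phi\gamma\sqrt k .
\]
Fix one such pair $(b,q)$, and let $(b',q')$ be another, with sign $\sigma'$.
Lemma~\ref{lem:stable} gives
\[
|b-b'|_2+|q-q'|_*\le C\phi\alpha^{3/2}\sqrt k .
\]
The signs differ at no more than $2k$ indices. If they differ at an index
$j\notin\cN(b,q)$, then $|b_j-b'_j|>\alpha$ or $|q_j-q'_j|>\alpha$. So there are at
most $C\phi^2\alpha k$ such indices. The number of possible $\sigma'$ is thus at most
$3^D(3p+1)^{C\phi^2\alpha k}$. We conclude that $\EE(\one_\Omega Y_s)\le e^{C\Xi}$.

\emph{Lower bound.} Let $(b,q)$ be a regular solution for $e$. The set of $a$
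satisfying \eqref{eq:box} is symmetric about $b$ and has volume
$(2\gamma)^{|A|}/\det S_A$. Jensen's inequality on this set gives
\[
\log Y_s\ge\log(\det H_A/\det S_A)+sf^\top e-\Gamma_1s^2\|f\|^2-C\phi k\gamma^2 .
\]
The eigenvalues of $S_A^{-1}V_A$ lie in $[1/\Gamma,\Gamma]$. Hence the first term on
the right is at least $-s\tr(S_A^{-1}V_A)-s^2\Gamma^2k$. Also
$\phi k\gamma^2\le\Xi$.

By Markov's inequality, on $\Omega$ and outside an event of probability $e^{-2L}$,
all regular solutions for $e$ therefore satisfy
\[
s\{f^\top e-\tr(S_A^{-1}V_A)\}\le Cs^2(\|f\|^2+k)+C\Xi .
\]
Take a union bound over $s=\pm2^{-i}/\Gamma$, $i=1,\dots,L$. Since
$\|f\|\le C|f|_1\le CT$, we have $\|f\|^2+k\le\tau$. So some of these values of
$|s|$ is within a constant factor of $\{\Xi/(\|f\|^2+k)\}^{1/2}$, and this gives
\eqref{eq:stein}.
\end{proof}

\subsection{Conclusion of the proof}

By Lemmas~\ref{lem:few} and~\ref{lem:stein}, with probability at least $1-Ce^{-L}$,
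the event $\Omega$ occurs and \eqref{eq:stein} holds for every candidate $\beta$
associated with $(\pi,k)$. Write $\bar R=R(\beta)+1$. The choice of $\beta^\circ$ and
\eqref{eq:equiv} give $R(\beta^\circ)\le\bar R$ and $\|f\|^2\le C\bar R$.

We claim that $k\le C\phi L\bar R$, which proves \eqref{eq:size}. This is clear if
$k=L$. Otherwise $k=|A|$, and \eqref{eq:stein}, \eqref{eq:omega0} and
\eqref{eq:sparse} give
\[
k/\Gamma\le\tr(S_A^{-1}V_A)\le C(k\phi L)^{1/2}\|f\|+(\|f\|^2+k)/(4\Gamma)+C\Xi .
\]
By \eqref{eq:alpha}, $C\Xi\le CL+k/(4\Gamma)$, and the claim follows.

The right-hand side of \eqref{eq:stein} is now at most
\[
CL(\phi\bar R)^{1/2}+C(\phi^4L^3\alpha)^{1/2}\bar R\le C\,\cE_\eps\{R(\beta)\}.
\]
Next, $\sup|\eta_\beta-\eta_{\beta^\circ}|\le|f|_1/\sqrt\tau\le\omega$. Hence
$e^{-\omega}S(\beta^\circ)\preceq S(\beta)\preceq e^{\omega}S(\beta^\circ)$, and
\[
|p^*(\beta)-\tr(S_A^{-1}V_A)|\le Ck\omega\le C\eps\bar R .
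\]
Finally, $\xi(\eta_\beta-\eta^*)=f^\top e+\xi(\eta_{\beta^\circ}-\eta^*)$. Combining
these bounds with \eqref{eq:decomp} and \eqref{eq:centre} proves \eqref{eq:main}.
The total failure probability is at most $Ce^{-0.7L}\le1/\tau$. \qed

\section{Proof of Corollary~\ref{cor:cic}}\label{app:cic}

Let $\beta\in\cB$ have support $A$. By C1, C3 and \eqref{eq:equiv},
\begin{equation}\label{eq:lev}
|\Pi_\beta(u,v)|\le\frac{\Pi_\beta(u,u)+\Pi_\beta(v,v)}2\le\frac{C\phi|A|}\tau,
\qquad\int(\lambda-\rho_\beta)^2\le C\theta R(\beta).
\end{equation}
Moreover $\int\Pi_\beta(u,u)\rho_\beta(u)\dd u=|A|$, and
\[
p^*(\beta)=\int\Pi_\beta(u,u)\lambda(u)\dd u+
\int_{W^2}\Pi_\beta(u,v)\lambda(u)\lambda(v)\{g(u,v)-1\}\dd u\dd v .
\]
Using C2, \eqref{eq:lev} and \eqref{eq:size}, we obtain
\begin{align}
|p^*(\beta)-p_g(\beta)|&\le\frac{C\phi K}\tau\int|\lambda-\rho_\beta|
\le C\omega R(\beta)^{1/2}\le C\eps\{R(\beta)+1\},\label{eq:plug}\\
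|p_{\hat g}(\beta)-p_g(\beta)|&\le C|A|\Delta_g\le C\phi L\Delta_g\{R(\beta)+1\}.
\label{eq:ghat}
\end{align}
The function $\Pi_\beta$ is the kernel of an orthogonal projection in
$L^2(\rho_\beta)$. By \eqref{eq:g}, $p_g(\beta)-|A|$ is the $\zeta$-integral of the
squared norm of the projection of $\kappa_c/\lambda$. If $\theta\{g(u,u)-1\}\le B$,
it follows that
\begin{equation}\label{eq:trace}
0\le p_g(\beta)-|A|\le\int\rho_\beta(u)\{g(u,u)-1\}\dd u\le Be^B|W| .
\end{equation}

We use the following elementary fact. Suppose that a function $F$ on $\cB$ satisfies
\begin{equation}\label{eq:sandwich}
-C_3\cE_s\{R(\beta)\}\le F(\beta)-R(\beta)\le C_3\cE_s\{R(\beta)\}+D_\beta,
\end{equation}
with $D_\beta\ge0$ and $C_3s\le1/4$, and that $F(\hat\beta)\le\inf F+1$. Then
\begin{equation}\label{eq:select}
R(\hat\beta)\le R(\beta)+C\,\cE_s\{R(\beta)\}+CD_\beta
\qquad\text{for all }\beta\in\cB.
\end{equation}
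Indeed, $R(\hat\beta)\le R(\beta)+C_3\cE_s\{R(\beta)\}+D_\beta+1+
C_3\cE_s\{R(\hat\beta)\}$. Since $C_3\cE_s(x)\le x/2+C\phi L^2$, we first get
$R(\hat\beta)\le C\{R(\beta)+D_\beta+\phi L^2\}$. Substituting this into the last
term gives \eqref{eq:select}.

For (i), take $F=\ell^*+\mathrm{CIC}/2$ and $D_\beta=0$, and use \eqref{eq:main},
\eqref{eq:plug} and \eqref{eq:ghat}. For (ii), take $D_\beta=Be^B|W|$ and
$F=\ell^*+\mathrm{AIC}/2+Be^B|W|$, and use \eqref{eq:main}, \eqref{eq:plug} and
\eqref{eq:trace}. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

(i) There is nothing to prove for $\beta=0$. Put $m=|W|/r^d$, and let
$|A|=k$ with $1\le k\le\min(k_0,K)$. Then
\begin{equation}\label{eq:km}
\phi k/m\le\phi^{-2}L^{-7}.
\end{equation}
For $\beta$ supported in $A$ with $\sup|\eta_\beta|\le B$, write
$\langle y,y'\rangle=y_A^\top S_A(\beta)^{-1}y'_A$ and
$|y|_\beta^2=\langle y,y\rangle$. By C3,
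$|y|_\beta^2\le C\phi k|y|_\infty^2/\tau$.

\emph{Removing long clusters.} Call a cluster long if its diameter exceeds $r$. The
integral in C4 is the expected number of ordered pairs of points in a common cluster
at distance more than $r$. So the long clusters have $\nu$-measure at most $1/\tau$,
and with probability at least $1-1/\tau$ none occurs. By \eqref{eq:mom} and the
Cauchy--Schwarz inequality, $\int_{\rm long}M^2\dd\nu\le C$.

Let $\bX'$ be the union of the remaining clusters and $\lambda'$ its intensity. Then
$\lambda'\le\lambda$ and $\int(\lambda-\lambda')\le C$. Put
\[
\xi_i=\sum_{u\in\bX'\cap W_i}z(u)-\int_{W_i}z\lambda' .
\]
Families of these vectors are mutually independent if no index in one family is a
neighbour of an index in another, because they then depend on disjoint sets of
clusters. Hence $\sum_{i\sim j}\EE\xi_i\xi_j^\top=\Sigma-\int_{\rm long}ZZ^\top\dd\nu$.
For fixed $(A,\beta)$, this identity and \eqref{eq:var}, applied in each block, give
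\begin{equation}\label{eq:means}
\Big|\sum_{i\sim j}\EE\langle\xi_i,\xi_j\rangle-\tr\{S_A(\beta)^{-1}\Sigma_A\}\Big|
\le\frac{C\phi k}\tau,\qquad \sum_i\EE|\xi_i|_\beta^2\le Ck .
\end{equation}

\emph{Truncation.} Let $n_i(x)$ be the number of points of $x$ in $W_i$. As in
\eqref{eq:mom}, $\nu(n_i^2e^{n_i})\le C\theta r^d$. Since $\theta r^d\ge1$,
inequality \eqref{eq:bern} gives
\[
\P\{|\xi_i|_\infty>Cy(\theta r^d)^{1/2}\}\le2pe^{-y},\qquad y\ge1 .
\]
There are at most $(\tau+2)^d\le e^{dL}$ non-empty blocks. Let $\bar\xi_i=\xi_i$ if
$|\xi_i|_\infty$ is at most the above threshold with $y=(d+3)L$, and let
$\bar\xi_i=0$ otherwise. With probability at least $1-e^{-L}$, no vector is changed.
Integrating the tail bound gives
$\sum_i\EE|\xi_i-\bar\xi_i|_\beta^2\le C/\tau$. By the Cauchy--Schwarz inequality,
the truncation changes the first sum in \eqref{eq:means} by at most
$C(k/\tau)^{1/2}$.

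\emph{Uniform concentration.} Let $Y_i$ denote either
$\sum_{j\sim i}\langle\bar\xi_i,\bar\xi_j\rangle$ or $|\bar\xi_i|_\beta^2$. Then
$|Y_i|\le y_*=C\phi kL^2/m$, and $\sum_i\EE Y_i^2\le Cky_*$ by \eqref{eq:means}. The
$Y_i$ are independent within each of the $4^d$ residue classes of $i$ modulo 4.
Apply Bernstein's inequality in each class. With probability at least $1-Ce^{-3kL}$,
\[
\Big|\sum_i(Y_i-\EE Y_i)\Big|\le Ck(y_*L)^{1/2}+Cky_*L\le Ck/(\phi L^2),
\]
where we used \eqref{eq:km}.

For each $A$, the admissible $\beta$ form a ball of radius $B$ for the norm
$\sup|\eta_\beta|$. This ball has a $1/\tau$-net of size at most
$(1+2B\tau)^k\le e^{kL}$. There are at most $e^{kL}$ sets $A$ of size $k$, so a union
bound over $k$, $A$ and the nets has total failure probability at most $Ce^{-L}$.
Moving $\beta$ to the nearest net point changes $\langle y,y'\rangle$ by at most
$C|y|_\beta|y'|_\beta/\tau$, and the trace in \eqref{eq:means} by at most $Ck/\tau$.
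Since $\sqrt\tau\ge\phi L^2$, we conclude that, simultaneously for all
$\beta\in\cB$ with $1\le k=|\beta|_0\le k_0$,
\begin{equation}\label{eq:conc}
\Big|\sum_{i\sim j}\langle\xi_i,\xi_j\rangle-p^*(\beta)\Big|\le\frac{Ck}{\phi L^2},
\qquad\sum_i|\xi_i|_\beta^2\le Ck .
\end{equation}

\emph{Misspecification.} When $\bX=\bX'$, we have $e_i(\beta)=\xi_i+b_i$ with
$b_i=\int_{W_i}z(\lambda'-\rho_\beta)$. Write $\bar R=R(\beta)+1$. By \eqref{eq:lev}
and \eqref{eq:km},
\[
\sum_i|b_i|_\beta^2\le\frac{C\phi k}\tau
\sum_i\Big(\int_{W_i}|\lambda'-\rho_\beta|\Big)^2
\le\frac{C\phi k}\tau\{\theta r^dR(\beta)+1\}\le\frac{C\bar R}{\phi^2L^7}.
\]
Together with \eqref{eq:conc} and the Cauchy--Schwarz inequality, this gives
\[
|\hat p(\beta)-p^*(\beta)|\le\frac{Ck}{\phi L^2}
+C\Big(\frac{k\bar R}{\phi^2L^7}\Big)^{1/2}+\frac{C\bar R}{\phi^2L^7}.
\]
On the event of Theorem~\ref{thm:bias}, $k\le C\phi L\bar R$, which proves (i). The
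total failure probability is at most $2/\tau+Ce^{-L}\le3/\tau$.

(ii) We may assume that $L\ge Be^B$. For $|\beta|_0>k_0$, inequality
\eqref{eq:trace} gives $0\le\hat p(\beta)-p_g(\beta)\le L|W|$. Combining this with
(i), \eqref{eq:main} and \eqref{eq:plug}, we see that $F=\ell^*+\mathrm{RCIC}/2$
satisfies \eqref{eq:sandwich} with $s=\eps+1/L$ and
$D_\beta=L|W|\one(|\beta|_0>k_0)$. Thus \eqref{eq:select} gives \eqref{eq:free}.

If $K\le k_0$, then $D_\beta=0$ for all candidates. If
$C(R_{\min}+1)\le k_0/(\phi L)$ with $C$ large enough, then \eqref{eq:size} gives
$D_\beta=0$ whenever $R(\beta)\le R_{\min}+1$. In both cases the last term of
\eqref{eq:free} disappears. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Divide $W$ into $n=|W|$ unit cubes, called cells. On cell $i$, let
$z_j=\cos\{\pi(j-1)(i-1/2)/n\}$ for $j=1,\dots,n$. These functions are orthogonal,
have mean square $1$ or $1/2$, and span the functions that are constant on cells. So
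C3 holds with $\phi=2$. Let $\psi$ equal $1+\theta^{-1/2}$ on one half of each cell
and $1-\theta^{-1/2}$ on the other half.

Give the cells independent Poisson numbers $M_i$ of parents, with mean $\theta/B$.
Each parent has offspring intensity $B\psi$ on its own cell. The resulting cluster
process has $\lambda=\theta\psi$, and $g-1$ equals $B/\theta$ within cells and zero
otherwise. For large $\tau$ it satisfies C1, C2 and C4 with $r=\sqrt d$. Given the
$M_i$, the same pattern is a Poisson process with intensity $\Lambda$, equal to
$\Lambda_i\psi$ on cell $i$, where $\Lambda_i=BM_i$. We write $R^\lambda$ and
$R^\Lambda$ for the losses when $\lambda$ and $\Lambda$, respectively, are regarded
as the truth.

Let $N_i$ be the number of points in cell $i$. By \eqref{eq:bern} and
$\theta/\log n\to\infty$, both $\Lambda_i/\theta$ and $N_i/\theta$ tend to one in
probability, uniformly in $i$. The variables $\Lambda_i-\theta$ and $N_i-\Lambda_i$
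are centred, with variances $B\theta$ and $\theta$ and with fourth moments of order
$\theta^2$. By independence of the cells and Chebyshev's inequality,
\begin{equation}\label{eq:lln}
\frac1{n\theta}\sum_i(\Lambda_i-\theta)^2\to B,\qquad
\frac1{n\theta}\sum_i(N_i-\Lambda_i)^2\to1
\end{equation}
in probability.

If the truth is $l_i\psi$ on cell $i$ and the fit is a constant $\rho_i$ there, the
loss equals
\[
\sum_il_i\int_{\text{cell}}\psi\log\psi+
\sum_i\{l_i\log(l_i/\rho_i)-l_i+\rho_i\}.
\]
For $l_i=\theta$ and for $l_i=\Lambda_i$, the first sum is $n/2+o_\P(n)$. The second
sum is non-negative. For $l_i=\theta$, it vanishes at $\beta=0$, which is the lasso
fit for large $t$. For $l_i=\Lambda_i$, it is $n/2+o_\P(n)$ at $\rho_i=N_i$, by
\eqref{eq:lln} and a Taylor expansion. This is the fit for $t=0$, and it belongs to
$\cB$ with probability tending to one. Hence, with probability tending to one, both
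$R^\lambda_{\min}$ and $R^\Lambda_{\min}$ lie in $[n/3,2n]$.

Since $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, every estimator satisfies
\[
R^\lambda(\hat\rho)+R^\Lambda(\hat\rho)\ge\frac12\int(\sqrt\lambda-\sqrt\Lambda)^2
=\frac12\sum_i(\sqrt\theta-\sqrt{\Lambda_i})^2=Bn/8+o_\P(n),
\]
again by \eqref{eq:lln}. With probability tending to one, one of the two losses is
therefore at least $Bn/17$. So the events
\[
F_0=\{R^\lambda(\hat\rho)\ge BR^\lambda_{\min}/34\},\qquad
F_1=\{R^\Lambda(\hat\rho)\ge BR^\Lambda_{\min}/34\}
\]
satisfy $\P(F_0)+\P(F_1)\ge1-o(1)$.

If $\P(F_0)\ge\P(F_1)$, choose the cluster process. Otherwise
$\P(F_1)\ge1/2-o(1)$. By Markov's inequality, outside a set of $\Lambda$ of
probability $o(1)$, we have $|\log(\Lambda/\theta)|\le1$ and
$\P(n/3\le R^\Lambda_{\min}\le2n\mid\Lambda)\ge1-o(1)$. One of these $\Lambda$ has
$\P(F_1\mid\Lambda)\ge1/2-o(1)$. Choose the Poisson process with this intensity,
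which satisfies C1, C2 and C4. \qed

\end{document}
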